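# Fully distributed PageRank computation beyond the spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work presents a PageRank algorithm for pages that are activated by independent random draws, write only to their outgoing neighbours, and do not know the network size. For any chosen $d\ge1$, on any directed graph without dangling pages and in exact arithmetic, it offers: 1) almost sure exponential convergence, at a rate set by the $(d+1)$-th singular value of the mean iteration over several steps, so that the $d$ slowest modes are removed; 2) $O(d)$ scalars per message and $O(d^2)$ per page; 3) no synchronization and no knowledge of the activation probabilities. On undirected graphs with uniform activation, the asymptotic rate per sweep is at least a constant times $1-\alpha\lambda_{d+1}$, where $\alpha$ is the damping factor and $\lambda_{d+1}$ is the $(d+1)$-th largest eigenvalue of the hyperlink matrix. The power method is limited by $\lambda_2$.

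## I. Problem Statement

PageRank [1] scores the pages of a network by how often a random surfer visits them. Consider $N\ge2$ pages, where page $j$ has $N_j\ge1$ outgoing links. The hyperlink matrix has $A(i,j)=1/N_j$ when $j$ links to $i$, and zeros elsewhere. Fix $\alpha\in(0,1)$, and put $\beta=1-\alpha$ and $M=\alpha A+\frac{\beta}{N}\mathbf 1\mathbf 1^T$.

**Definition 1 (Scaled PageRank).** The scaled PageRank vector $\mathbf x^*$ is the solution of
$$B\mathbf x^*=\mathbf y,\qquad B\triangleq I-\alpha A,\quad \mathbf y\triangleq\beta\mathbf 1 .$$

The Neumann series for $B^{-1}$ shows that $x_j^*\ge\beta$ and $\sum_jx_j^*=N$, and hence $M\mathbf x^*=\mathbf x^*$.

Dai and Freris [2] call an algorithm *fully distributed* when the pages use only their outgoing links and do not know $N$. We work in a more demanding form of their model. At step $t$ one page $j_t$ is activated, drawn independently with probabilities $p_1,\dots,p_N>0$ that the pages do not know. The active page may add numbers to the registers of its outgoing neighbours, but cannot read them. Write $p=\min_jp_j$ and $\kappa=\max_jp_j/p$. A *sweep* is $N$ steps.

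The early randomized method of [3] converges sub-exponentially, and both it and the method of [4] use incoming links. The Matching Pursuit method of [2] and the randomized residual push [5], [6] converge exponentially using outgoing links only. However, their error decays at a rate of order at most $1-\alpha$ per sweep, however well the graph is connected (see Section III for the precise statements). Pushing signed residuals can be faster [7], but that method normalizes by a network-wide sum. Its guarantees in [8] concern reversible and nearly reversible chains and are governed by the spectral gap, as are the worst-case bounds for asynchronous averaging in [9]. Two weakly connected communities are enough to make this gap small. The methods of [6], [10] exploit communities, but the grouping has to be supplied to them.

Centralized methods can avoid the gap, through extrapolation [11], [12] or through directed Laplacian solvers [13]. A single node can also extrapolate its own values, as in finite-time consensus [14]. These extrapolation methods rely on the same matrix being applied at every step, so that the values obey a fixed linear recurrence. Random activation destroys that recurrence.

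In this work we show that slow modes can nevertheless be removed, by each page on its own. To our knowledge, this is the first guarantee of this kind in the fully distributed model. The algorithm has one parameter $d\ge1$, and in exact arithmetic it has the following attributes.

1. With probability at least $1-\delta$, the error of a given page is at most $\varepsilon$ at all steps
$$t\ \ge\ C\,d\,T\Big(\ln\frac1\varepsilon+\kappa\ln\frac N\delta+d\ln\frac2\beta\Big). \tag{1}$$
Here $C$ is an absolute constant, and $T$ is the time the mean iteration needs to halve all but $d$ directions (Definition 2). The asymptotic rate is at least $1/(CT)$ per step.
2. Only the pages upstream of the given page enter $T$. One always has $T=O(1/(\beta p))$, and on undirected graphs $T=O\big(1/(p(1-\alpha\lambda_{d+1}))\big)$.
3. A page stores $O(d^2)$ scalars and sends $O(d)$ per link. It knows only $\alpha$, $d$ and its outgoing links.

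Three ideas are borrowed. Running companion iterations under the same activations comes from push-sum [15], choosing affine weights by least squares comes from vector extrapolation [12], and measuring an unknown operator with Gaussian vectors comes from randomized linear algebra [16].

## II. The proposed algorithm

Rows and columns are written as in Matlab, $\mathbf e_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the $l_2$ norm. Inequalities and absolute values of vectors and matrices are entrywise. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ with index beyond the dimension are zero.

### A. Problem reformulation

The underlying iteration is a half push: the active page adds half of its residual, an entry of $\mathbf y-B\mathbf x$, to its value. Thus
$$\mathbf x_t-\mathbf x^*=\Phi_t(\mathbf x_{t-1}-\mathbf x^*),\qquad \Phi_t\triangleq I-\tfrac12\mathbf e_{j_t}\mathbf e_{j_t}^TB .$$
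Let $\Phi_{s,t}=\Phi_t\cdots\Phi_{s+1}$ and $\bar\Phi=\mathbb E\Phi_t=I-\frac12\mathrm{diag}(p_j)B$. Residuals evolve by $B\Phi_tB^{-1}=I-\frac12B\mathbf e_{j_t}\mathbf e_{j_t}^T$.

Fix a page $k$. Its *upstream set* consists of $k$ and all pages from which $k$ can be reached. No other page influences this set. In the analysis we therefore restrict all vectors and matrices to it, and read $\mathbf e_{j_t}$ as $\mathbf 0$ when $j_t$ lies outside. The restriction $G$ of $\alpha A$ is nonnegative with column sums at most $\alpha$, and $B\mathbf x^*=\mathbf y$ still holds with $B=I-G$.

**Definition 2 (Relaxation time of order $d$).** A weight vector $\mathbf u$ is admissible if $\beta\le u_j\le N$ and $G\mathbf u\le\mathbf u$. It defines the norm
$$\|\mathbf v\|_*^2=\sum_j\frac{v_j^2}{p_ju_j}.$$
The time $T=T_d(k)$ is the least integer $T\ge1/p$ such that the $T$-th power $K$ of $\bar\Phi$ satisfies $\sigma_{d+1}(K)\le\frac12$ in the norm of some admissible $\mathbf u$.

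The vector $\mathbf x^*$ is always admissible. We fix a weight that attains $T$, and take singular values of $K$ and $\Phi_{s,t}$ in its norm. Put $Q=1/(\beta p)$, so that $N\le Q\le\kappa N/\beta$. Operator norms for $\|\cdot\|_*$ and $\|\cdot\|$ differ by a factor of at most $Q$.

Both $\Phi_t$ and $B\Phi_tB^{-1}$ are nonnegative. Hence $B\mathbf v\ge0$ implies $0\le\Phi_t\mathbf v\le\mathbf v$ and $B\Phi_t\mathbf v\ge0$. Taking $\mathbf v=\mathbf x^*$ shows that all entries of $\Phi_{s,t}$ are at most $N/\beta$. Taking the columns of $B^{-1}$ shows that
$$F_{s,t}\triangleq(I-\Phi_{s,t})B^{-1}$$
is nonnegative and can only grow when the interval $(s,t]$ is enlarged at either end. The entry $F_{s,t}(k,j)$ is the amount that page $k$ pushes during $(s,t]$, starting from a unit residual at page $j$.

### B. The algorithmic description

Each page runs several copies of the half push under the same activations. Copy $0$ computes PageRank. The other copies, called *probes*, solve $B\mathbf v=\mathbf 0$ and receive random inputs of decreasing size. Since their solution is zero, a page knows their errors exactly. It looks for a combination of its past observations that cancels these errors, and applies that combination to copy $0$.

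To guarantee that a good combination exists, every copy has an *echo*. This is a second half push, whose residual is fed with randomly weighted increments of the first.

**Algorithm 1: PageRank by local extrapolation**

*Initialization.* Let $m=8d$ and $q=16d$. The matrices $X,R,\tilde X,\tilde R$ have $N$ rows and columns numbered $0,\dots,q$. They are zero, except that $R(:,0)=\mathbf y$. All counters $c_j$ and estimates $\hat x_j$ are zero.

*Iterations.* At step $t$, page $j=j_t$ does the following.

1. It increases $c_j$ by one. It independently draws $\boldsymbol\xi_t\sim\mathcal N(0,I_q)$ and $g_t\sim\mathcal N(0,1)$, and resets $g_t=0$ if $c_j=1$.
2. It forms $\Delta=\frac12R(j,:)+2^{-c_j}[0,\boldsymbol\xi_t^T]$ and $\tilde\Delta=\frac12\tilde R(j,:)$, and updates
$$\begin{aligned}X&\leftarrow X+\mathbf e_j\Delta,& R&\leftarrow R-B(:,j)\Delta,\\ \tilde X&\leftarrow\tilde X+\mathbf e_j\tilde\Delta,&\tilde R&\leftarrow\tilde R-B(:,j)\tilde\Delta+g_t\mathbf e_j\Delta .\end{aligned}\tag{2}$$

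*Extrapolation.* For $l=0,1,\dots$, epoch $l$ of page $k$ has checkpoints $t_0<\dots<t_m$, where $t_i$ is the step at which $c_k$ reaches $(m+i)2^l$. For $i=1,\dots,m$ the page records the two rows
$$X_{t_{i-1}}(k,:)\qquad\text{and}\qquad\tilde X_{t_i}(k,:)-\tilde X_{t_{i-1}}(k,:).$$
In this order they form a matrix $[\mathbf o,H]$, with $\mathbf o\in\mathbb R^q$ and $H\in\mathbb R^{q\times q}$. Let $\mathbf b=[1,0,1,0,\dots,1,0]^T\in\mathbb R^q$. At step $t_m$ the page finds a minimizer $\mathbf a$ of
$$\rho=\min\{\|H^T\mathbf a\|:\ \mathbf b^T\mathbf a=1\}\tag{3}$$
and sets $\hat x_k=\mathbf a^T\mathbf o$.

*Return.* The output $\hat x_{t,k}$ at step $t$ is the latest value of $\hat x_k$.

### C. Convergence analysis

Condition on the activations and the multipliers $g_t$. Let $c(t)$ be the counter of the active page at step $t$. An input sequence $\boldsymbol\zeta=(\zeta_1,\zeta_2,\dots)$ generates a trajectory
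$$\mathbf v_0=\mathbf 0,\qquad\mathbf v_t=\Phi_t\mathbf v_{t-1}+2^{-c(t)}\zeta_t\mathbf e_{j_t},\tag{4}$$
with increments $\mathbf v_t-\mathbf v_{t-1}=\Delta_t\mathbf e_{j_t}$. Its echo has value $\tilde{\mathbf v}_t$ and residual $\tilde{\mathbf r}_t=B\Phi_tB^{-1}\tilde{\mathbf r}_{t-1}+g_t\Delta_t\mathbf e_{j_t}$. By superposition,
$$\tilde{\mathbf v}_t-\tilde{\mathbf v}_s=F_{s,t}\tilde{\mathbf r}_s+\sum_{\tau=s+1}^tg_\tau\Delta_\tau F_{\tau,t}\mathbf e_{j_\tau}.\tag{5}$$
The $q$ observations that page $k$ makes in a given epoch are linear in the input, so we write them as $\Psi\boldsymbol\zeta$. In particular $H=\Psi\Xi$, where $\Xi$ has the independent Gaussian rows $\boldsymbol\xi_t^T$. Define
$$\gamma=\min\{\|\Psi^T\mathbf a\|:\ \mathbf b^T\mathbf a=1\}.$$

Let $\nu$ be the largest counter at the first step by which every page has been active. If $\nu>w\ge1$, then some page was activated more than $w$ times before another page was activated once. Over the random activations, this gives
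$$\mathbb P(\nu>w)\le N^2\Big(\frac{\kappa}{1+\kappa}\Big)^w\le N^22^{-w/\kappa}.\tag{6}$$

The first proposition shows that (3) finds nearly the best weights, although the page does not know $\Psi$.

**Proposition 1.** Given the activations, the multipliers and an epoch, each of the inequalities
$$|\hat x_k-x_k^*|\le N2^{\nu+1}q^{3/2}\delta^{-1}\rho,\qquad\rho\le\gamma\sqrt{q/\delta}$$
holds with probability at least $1-\delta$.

*Proof.* Let $\mathbf x_t=X_t(:,0)$. Let $\mathbf v_t^\circ$ equal $\mathbf x_t-\mathbf x^*$ on the pages activated by step $t$, and zero on the others. Let $\mathbf z_t$ equal $\mathbf x^*$ on the pages not yet activated, and zero on the others. Then $\mathbf x_t-\mathbf x^*=\mathbf v_t^\circ-\mathbf z_t$, so $\mathbf v^\circ$ satisfies (4) with input
$$\zeta_t^\circ=-2^{c(t)}\mathbf e_{j_t}^T\Phi_t\mathbf z_{t-1}.$$
This input is at most $2^{c(t)}x^*_{j_t}$ in magnitude, and vanishes once all pages have been active. Hence $\|\boldsymbol\zeta^\circ\|\le N2^{\nu+1}$.

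The increments of $\mathbf v^\circ$ and $\mathbf x$ differ only at first activations, where $g_t=0$, so their echoes agree. Therefore $\mathbf o=x_k^*\mathbf b+\Psi\boldsymbol\zeta^\circ$, and
$$|\hat x_k-x_k^*|\le\|\Psi^T\mathbf a\|\,\|\boldsymbol\zeta^\circ\|.$$

The rows of $\Psi$ lie in a fixed $q$-dimensional space, on which $\Xi^T$ acts as a $q\times q$ standard Gaussian matrix. The distance from one column of that matrix to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\delta$ all these distances exceed $\delta/q$, and the smallest singular value then exceeds $\delta q^{-3/2}$. This gives $\|\Psi^T\mathbf a\|\le q^{3/2}\delta^{-1}\rho$, and so the first inequality.

The second follows from Markov's inequality, because a minimizer $\mathbf a^\circ$ in the definition of $\gamma$ has $\mathbb E\|H^T\mathbf a^\circ\|^2=q\gamma^2$. ∎

It remains to show that $\gamma$ is small. We begin with a weighted energy inequality of the type used in [9], [17]. By Cauchy–Schwarz, $(G\mathbf v)_j^2\le u_j\sum_iG(j,i)v_i^2/u_i$, and so
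$$\sum_j(G\mathbf v)_j^2/u_j\le\alpha\sum_jv_j^2/u_j.\tag{7}$$
Activating page $j$ replaces $v_j$ by $\frac12(v_j+(G\mathbf v)_j)$. The parallelogram identity gives
$$\mathbb E\|\Phi_t\mathbf v\|_*^2+\mathbb E\|\Phi_t\mathbf v-\mathbf v\|_*^2=\|\mathbf v\|_*^2+\frac12\sum_j\frac{(G\mathbf v)_j^2-v_j^2}{u_j}\le\Big(1-\frac{\beta p}2\Big)\|\mathbf v\|_*^2.\tag{8}$$
In particular $\|\bar\Phi\|_*\le e^{-\beta p/4}$, which implies
$$T\le\lceil3Q\rceil,\qquad\|K\|_*\le e^{-\beta/4}\le1-\beta/5.\tag{9}$$
Inequality (8) also lets us pass from the mean iteration to the random one.

**Proposition 2.** For all integers $s,n\ge0$,
$$\mathbb E\,\sigma_{2d}^2(\Phi_{s,s+nT})\le N^{2d}(13/16)^n.$$

*Proof.* We may assume that the dimension is at least $2d$. Let $\mathbf v_t=\Phi_{0,t}\mathbf v$ and $E_t=\mathbb E\|\mathbf v_t\|_*^2$. The terms of
$$\mathbf v_T=K\mathbf v+\sum_{t=1}^T\bar\Phi^{\,T-t}(\Phi_t-\bar\Phi)\mathbf v_{t-1}$$
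are orthogonal in mean square. By (8), the $t$-th term of the sum has mean square at most $\mathbb E\|(\Phi_t-I)\mathbf v_{t-1}\|_*^2\le E_{t-1}-E_t$. Thus $E_T\le\|K\mathbf v\|_*^2+E_0-E_T$, that is,
$$\mathbb E\|\Phi_{0,T}\mathbf v\|_*^2\le\tfrac12\big(\|\mathbf v\|_*^2+\|K\mathbf v\|_*^2\big).\tag{10}$$

The matrix $K$ at least halves all norms on a subspace of codimension $d$. Any space of dimension $2d$ has an orthonormal basis $\mathbf f_1,\dots,\mathbf f_{2d}$ with $d$ members in that subspace. Let $J$ be the factor by which $\Phi_{0,T}$ multiplies $2d$-dimensional volumes in this space. Hadamard's inequality, the arithmetic-geometric mean inequality and (10) give
$$\mathbb EJ^{1/d}\le\frac1{2d}\sum_i\mathbb E\|\Phi_{0,T}\mathbf f_i\|_*^2\le\frac12\Big(\frac58+1\Big)=\frac{13}{16}.$$

Now let $J_S$ be the volume factor of $\Phi_{s,s+nT}$ on the span of a set $S$ of $2d$ coordinates. Conditioning on one period of length $T$ after another yields $\mathbb EJ_S^{1/d}\le(13/16)^n$. By Cauchy–Binet, $\sigma_{2d}^{4d}\le\sum_SJ_S^2$, and hence $\sigma_{2d}^2\le\sum_SJ_S^{1/d}$. There are at most $N^{2d}$ sets $S$. ∎

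The next fact concerns the influence of a residual at page $j$ on page $k$. The full influence $B^{-1}(k,j)$ may take of order $1/(\beta p)$ steps to arrive, but a definite fraction of it arrives on the time scale $T$. The proof is in the Appendix.

**Proposition 3.** Let $\eta=\frac13(\beta/42)^d$. For every $j$ and all integers $s,n\ge0$,
$$\mathbb E\big[\eta B^{-1}(k,j)-F_{s,s+3nT}(k,j)\big]_+\le5Q^2e^{-n/4}.$$

If $\gamma$ were large, some trajectory of moderate size would look constant to page $k$. Proposition 3 will then force each echo observation to be far from the span of the earlier observations, while Proposition 2 leaves too few dimensions for that. This gives the main result.

**Proposition 4.** There is an absolute constant $C$ such that the following holds in the model of Section I, for every graph, every $\alpha\in(0,1)$, every $d\ge1$ and every page $k$, with $T=T_d(k)$.

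(a) For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, we have $|\hat x_{t,k}-x_k^*|\le\varepsilon$ for all $t$ satisfying (1).

(b) Almost surely, $\displaystyle\limsup_{t\to\infty}\frac1t\ln|\hat x_{t,k}-x_k^*|\le-\frac1{CT}$.

*Proof.* Fix $t$ satisfying (1), and set
$$n=\Big\lfloor\frac t{1200\,dT}\Big\rfloor,\qquad L=3nT,\qquad h=dL,\qquad\theta=e^{-n/100}.$$
We write "poly" for a quantity bounded by an absolute constant times an absolute power of $Qt/\eta$. Recall that $Q\le\kappa N/\beta$, $T\le4Q$, $d\le1/\eta$ and $t<1200dT(n+1)$. A large enough $C$ therefore makes each of the finitely many such quantities below at most $1/\theta$.

*Step 1: typical events.* Divide time into consecutive *cells* of $L$ steps, and consider the cells that meet $[1,t]$. Except with probability $O(\theta)$:

- (i) every page $j$ is activated between $p_jL/2$ and $2p_jL$ times in each cell;
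- (ii) $F_{s,s+L}(k,j)\ge\eta B^{-1}(k,j)-e^{-n/8}$ for every $j$ and every cell $(s,s+L]$;
- (iii) $\sigma_{2d}(\Phi_{h,2h})$ and $\sigma_{2d}(\Phi_{2h,3h})$ are at most $e^{-dn/5}$;
- (iv) $|g_\tau|\le t$ for all $\tau\le t$.

Indeed, Chernoff's bound, Propositions 3 and 2 with Markov's inequality, and the Gaussian tail bound give the respective failure probabilities
$$2Nte^{-3n/8},\qquad5Q^2Nte^{-n/8},\qquad2(N^2e^{-n/5})^d,\qquad2te^{-t^2/2}.$$

Since $t\ge400dL$, (i) shows that page $k$ has been activated at least $200dp_kL$ times. Consider the last epoch it has completed, say epoch $l$. Its counter is below $4m2^l=32d\,2^l$, so $2^l>6p_kL$. By (i), each block $(t_{i-1},t_i]$ meets at least four cells, and so contains two whole cells. Also $t_0>3h$, because the counter is at most $6dp_kL$ at step $3h$. From now on $\Psi$ and $\gamma$ refer to this epoch.

*Step 2: $\Psi$ is close to rank $4d$.* The entries of all $\Phi_{s,\tau}$ and of $B^{-1}$ are poly, so (4), (5) and (iv) give $\|\Psi\|\le\text{poly}$.

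By (iii), at most $4d$ linear conditions on $\boldsymbol\zeta$ ensure that
$$\|\Phi_{h,2h}\mathbf v_h\|\quad\text{and}\quad\|\Phi_{2h,3h}B^{-1}\tilde{\mathbf r}_{2h}\|$$
are at most $\text{poly}\cdot e^{-dn/5}\|\boldsymbol\zeta\|$. By (i), inputs after step $h$ are multiplied by $2^{-c(\tau)}\le2^{-3dn/2}$. A bound of the same form therefore holds for $\mathbf v_\tau$ when $\tau\ge2h$, then for $\Delta_\tau$ when $\tau>2h$, and then for $\tilde{\mathbf r}_\tau$ when $\tau\ge3h$. Since $t_0>3h$, it holds for $\Psi\boldsymbol\zeta$. Hence
$$\sigma_1(\Psi)\le\theta^{-1},\qquad\sigma_{4d+1}(\Psi)\le\theta^{-1}e^{-dn/5}.\tag{11}$$

*Step 3: a nonzero value produces an echo.* Condition on activations satisfying (i) and (ii). Let $\psi_1,\dots,\psi_q$ be the rows of $\Psi$. Call $i\in\{1,\dots,m\}$ *relevant* if the first $2i-1$ equations of $\Psi\boldsymbol\zeta=\mathbf b$ have a solution of norm at most $\theta e^{n/8}$. In that case let $\boldsymbol\zeta^{(i)}$ be their solution of least norm.

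Put $s=t_{i-1}$. Relevance and $\boldsymbol\zeta^{(i)}$ are determined by $g_1,\dots,g_s$, on which we also condition. Suppose that $i$ is relevant, and consider the trajectory (4) of $\boldsymbol\zeta^{(i)}$. It has $v_{s,k}=1$, receives no input after step $s$, and does not depend on the later multipliers.

Let $s'$ be the end of the first whole cell in the block. Let $w_j$ be the sum of $|\Delta_\tau|$ over the activations of page $j$ in $(s,s']$. At the first such activation $\tau$,
$$(B\mathbf v_s)_j=-2\Delta_\tau+\big(G(\mathbf v_{\tau-1}-\mathbf v_s)\big)_j .$$
Thus $|B\mathbf v_s|\le2\mathbf w+G\mathbf w$. Since $0\le B^{-1}G\le B^{-1}$, it follows that
$$1=v_{s,k}\le3(B^{-1}\mathbf w)_k .$$
For $\tau\in(s,s']$, the interval $(\tau,t_i]$ contains a whole cell. The monotonicity of $F$ and (ii) give
$$\sum_{\tau=s+1}^{s'}|\Delta_\tau|\,F_{\tau,t_i}(k,j_\tau)\ \ge\ \frac\eta3-e^{-n/8}\sum_jw_j\ \ge\ \frac\eta6,\tag{12}$$
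where the last inequality uses $\sum_jw_j\le\text{poly}\cdot\theta e^{n/8}$.

All pages have been active before step $s$, so the later multipliers are independent standard Gaussians. By (5) and (12), $\psi_{2i}\boldsymbol\zeta^{(i)}$ is Gaussian with standard deviation at least $\eta/(6\sqrt t)\ge\theta$. Consequently, except with probability $m\theta$,
$$|\psi_{2i}\boldsymbol\zeta^{(i)}|\ge\theta^2\quad\text{for every relevant }i.\tag{13}$$

*Step 4: comparison of volumes.* Suppose $\gamma\ge\theta^{-1}e^{-n/8}$. Since $|\mathbf b^T\mathbf a|\le\|\Psi^T\mathbf a\|/\gamma$ for all $\mathbf a$, there is a $\boldsymbol\zeta$ with $\Psi\boldsymbol\zeta=\mathbf b$ and $\|\boldsymbol\zeta\|\le1/\gamma$. Every $i$ is then relevant.

The vector $\boldsymbol\zeta^{(i)}$ is the projection of $\boldsymbol\zeta$ onto the span of $\psi_1,\dots,\psi_{2i-1}$. So $\boldsymbol\zeta-\boldsymbol\zeta^{(i)}$ is orthogonal to that span and has norm at most $1/\gamma$. Since $\psi_{2i}\boldsymbol\zeta=0$, (13) shows that $\psi_{2i}$ lies at distance at least $\theta^2\gamma$ from the span.

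The $8d$ even rows therefore span a volume of at least $(\theta^2\gamma)^{8d}$. By (11), this volume is at most $\theta^{-8d}(e^{-dn/5})^{4d}$. Hence
$$\gamma\le\theta^{-3}e^{-dn/10}.\tag{14}$$
Whether or not our supposition on $\gamma$ holds, we obtain $\gamma\le\theta^{-3}e^{-n/10}$.

*Step 5: conclusion.* Proposition 1, with failure parameter $\theta$, gives
$$|\hat x_{t,k}-x_k^*|\le N2^{\nu+1}\theta^{-2}\gamma .\tag{15}$$
The total failure probability at step $t$ is $O(d\theta)$. Each value of $n$ corresponds to $1200dT$ values of $t$, so these probabilities sum to at most $\delta/2$ over all $t$ satisfying (1). By (6), with probability at least $1-\delta/2$ we also have $N2^{\nu+1}\le1/\theta$ for all these $t$. The error is then at most $\theta^{-6}e^{-n/10}=e^{-n/25}\le\varepsilon$, which proves (a).

For (b), take $t$ so large that $e^{-n/8}$ is below $\eta/2$ times the least positive entry of $B^{-1}$. Then (ii) and $F\ge0$ imply $F_{s,s+L}(k,j)\ge\frac\eta2B^{-1}(k,j)$. The lower bound $\eta/6$ in (12) now needs no restriction on $\|\boldsymbol\zeta^{(i)}\|$. We may drop that restriction from the definition of relevance, so (14) holds without the supposition on $\gamma$.

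Since $\nu$ is almost surely finite, the Borel–Cantelli lemma and (15) bound the error by $\theta^{-6}e^{-dn/10}\le e^{-dn/25}$ for all large $t$. Finally, $dn/t\to1/(1200T)$. ∎

### D. Distributed implementation

Page $j$ holds row $j$ of the four matrices, its counter, its estimate, and the records of its current epoch. These are $O(d^2)$ scalars.

To carry out (2), it subtracts $\Delta$ and $\tilde\Delta$ from its two residual rows and adds $g_t\Delta$ to the second. It then adds $\alpha\Delta/N_j$ and $\alpha\tilde\Delta/N_j$ to the residual rows of each outgoing neighbour. A message thus has $32d+2$ scalars, and carries no identifier or time stamp.

Problem (3) is a local least squares problem, solved each time the counter doubles. Its result is never fed back into the iteration, so the epochs of different pages need not be aligned.

**Remark 1 (Stopping).** Dai and Freris ask when a ranking can be certified. Suppose that, for this purpose only, the pages are given upper bounds $\bar N$ on $N$ and $\bar\kappa$ on $\kappa$. Then (6) provides a bound on $\nu$ that holds with probability at least $1-\delta/2$. Apply the first inequality of Proposition 1 in epoch $l$ with failure parameter $\delta/(\bar N2^{l+2})$. Each page obtains an interval from its own $\rho$, and with probability at least $1-\delta$ all intervals ever produced are correct. No knowledge of $T$ is needed. The proof above shows that $\rho$ decays exponentially, so the intervals of two pages with different scores eventually separate.

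## III. Illustrative Examples

The comparisons here are analytical, and activation is uniform unless stated otherwise. A bound on the relaxation time of the whole graph also bounds every $T_d(k)$. This is because the upstream restriction of a power of $\bar\Phi$ is a principal submatrix of that power.

**Earlier methods.** Any iterate with residual $\mathbf r_t$ satisfies $\mathbf 1^T(\mathbf x^*-\mathbf x_t)=\mathbf 1^T\mathbf r_t/\beta$. A full push at page $j$ lowers $\mathbf 1^T\mathbf r$ by $\beta r_j$. Started from zero, the randomized push therefore has
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|_1=N(1-\beta/N)^t$$
on every graph.

For the method of [2], $\mathbb E\mathbf r_t=\beta(I-\hat B\hat B^T/N)^t\mathbf 1$, where $\hat B$ is $B$ with normalized columns. On a graph without self-links, $\|\hat B^T\mathbf 1\|^2\le N\beta^2$. Jensen's inequality then gives $\mathbb E\|\mathbf x_t-\mathbf x^*\|_1\ge N(1-\beta^2/N)^t$.

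**The power method on directed graphs.** Suppose $\|G^s\mathbf v\|_*\le\frac14\|\mathbf v\|_*$ on a subspace of codimension $d$, for some $s\ge1$. By (7), the same holds for all higher powers. The $16Ns$-th power of $\bar\Phi$ is $\mathbb EG^Z$, where $Z$ is binomial with mean $8s$. Chebyshev's inequality gives $\mathbb P(Z<s)<\frac14$, so
$$T_d(k)\le16Ns.$$
On zero-sum vectors, $\alpha A$ and $M$ coincide. Thus, if $s$ power iterations shrink every error fourfold in $\|\cdot\|_*$, then Algorithm 1 with $d=1$ needs $O\big(s\ln\frac N{\beta\varepsilon\delta}\big)$ sweeps.

**Undirected graphs.** The weight $u_j=N_j$ is admissible and makes $\bar\Phi$ self-adjoint with nonnegative eigenvalues, for any activation probabilities. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, and let $d<N$. The Courant–Fischer theorem gives $\sigma_{d+1}(\bar\Phi)\le1-\frac p2(1-\alpha\lambda_{d+1})$, and so
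$$T_d(k)\le\Big\lceil\frac2{p(1-\alpha\lambda_{d+1})}\Big\rceil .$$

For instance, join $d\ge2$ cliques of $s\ge3$ pages in a ring, using single two-way links with distinct endpoints, and take $\beta=s^{-2}$. Functions with zero mean on each clique show that $\lambda_{d+1}\le0$. The indicator of one clique shows that $1-\lambda_2=O(s^{-2})$. For fixed $d$, the push, and the power method from a worst-case start, need at least order $N^2$ sweeps per digit of accuracy. The method of [2] needs at least order $N^4$. Algorithm 1 brings all pages within $\varepsilon$ in $O\big(\ln\frac N{\varepsilon\delta}\big)$ sweeps, without being told where the cliques are.

**Many closed communities.** Take two or more disjoint cliques with self-links. Add pages that have no incoming links and point into the cliques arbitrarily. Then $M$ has the eigenvalue $\alpha$, so the worst-case contraction factor of the power method is $\alpha$. On each upstream set, however, $G^2$ has rank at most one. Hence $T_1(k)\le32N$ for every $\alpha$ and any number of cliques.

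## IV. Discussions

Randomly activated pages that only write to their outgoing links can remove any fixed number of slow modes, with storage independent of the network size. The guarantees hold with high probability and almost surely; no bound in expectation is claimed. The constants are large and have not been optimized, and the bound gives no acceleration to a page with more than $d$ very slow modes upstream.

Several questions remain: 1) an analysis in finite precision; 2) whether the echo can be omitted; 3) whether $O(d)$ storage suffices; 4) graphs that change during the run.

## V. Appendix – Propagation of a residual

We prove Proposition 3, first for the mean $\bar F_L=\mathbb EF_{0,L}$ and then for the random matrix.

**The mean.** Work in coordinates orthonormal for $\|\cdot\|_*$. The singular value decomposition gives $K=K_0+UV^T$, where $\|K_0\|\le\frac12$, and $U,V$ have $d$ columns and norm at most one. For complex $|z|\le\frac32$ define
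$$\Gamma(z)=(I-zK_0)^{-1},\qquad D(z)=I_d-zV^T\Gamma(z)U,\qquad f(z)=\det D(z)=\sum_if_iz^i .$$
Then $\|\Gamma\|\le4$, $\|D\|\le7$ and $|f|\le7^d$. By the Woodbury identity, near $z=0$,
$$f(z)(I-zK)^{-1}=f(z)\Gamma+z\,\Gamma U\,\mathrm{adj}(D)\,V^T\Gamma .$$
The right side is analytic on the whole disc, with norm at most $4\cdot7^d+24\cdot7^{d-1}\le8\cdot7^d$. Cauchy's estimates yield
$$|f_i|\le7^d(2/3)^i,\qquad\Big\|\sum_{i=0}^nf_iK^{n-i}\Big\|_*\le8\cdot7^d(2/3)^n .$$
It follows that
$$f(1)I=\sum_{i=0}^nf_i(I-K^{n-i})+\mathcal E,\qquad\|\mathcal E\|_*\le10\cdot7^d(2/3)^n .\tag{16}$$
Moreover $D(1)^{-1}=I_d+V^T(I-K)^{-1}U$, whose norm is at most $6/\beta$ by (9). Hence $|f(1)|\ge(\beta/6)^d$.

Return to the original coordinates, multiply (16) on the right by $B^{-1}$, and take absolute values. We have $0\le(I-K^{n-i})B^{-1}\le\bar F_{nT}$ and $\sum_i|f_i|\le3\cdot7^d$. Also, the entries of $\mathcal EB^{-1}$ are at most $Q\|\mathcal E\|_*/\beta$ in magnitude. Dividing by $3\cdot7^d$ gives
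$$\eta B^{-1}(k,j)\le\bar F_{nT}(k,j)+4Q^2(2/3)^n .\tag{17}$$

**The random matrix.** View a unit residual at $j$ as a token. Whenever its page is activated, the token departs with probability $\frac12$. It then moves according to $G$, or vanishes with the remaining probability. Given the activations, $F_{s,s+L}(k,j)$ is its expected number of departures from $k$. Thus
$$F_{s,s+L}(k,j)=\sum_\pi\omega_\pi\,\mathbb P(\tau_\pi\le L\mid\text{activations}).$$
Here $\pi$ ranges over the walks from $j$ to $k$, and $\omega_\pi$ is the product of the entries of $G$ along $\pi$. The variable $\tau_\pi$ is the time at which a token following $\pi$ leaves the last page of the walk. The weights sum to $B^{-1}(k,j)\le Q$.

Unconditionally, $\tau_\pi$ is a sum of independent geometric variables with parameters at least $p/2$. Let $Y$ be one of them, with parameter $a$. Put $\lambda=p/4$ and $x=\lambda/a\le\frac12$. Then
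$$\mathbb Ee^{\lambda Y}\;\mathbb Ee^{-2\lambda Y}\le\frac1{(1-x)(1+2x)}\le1 .$$
Markov's inequality therefore gives
$$\mathbb P(\tau_\pi\le L)\,\mathbb P(\tau_\pi>3L)\le e^{2\lambda L-3\lambda L}=e^{-pL/4}.$$

For $a,b\in[0,1]$ we have $[a-b]_+\le a(1-b)$. Applying this to each walk, we obtain
$$\mathbb E\big[\bar F_L(k,j)-F_{s,s+3L}(k,j)\big]_+\le Qe^{-pL/4}.$$
Take $L=nT$, so that $pL\ge n$, and combine with (17) and $2/3\le e^{-1/4}$. This proves Proposition 3. ∎
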